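# A Short Proof of Consistency for High-Dimensional LAD Regression with Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Huang (2010) stated a convergence rate and a sign consistency theorem for the LAD-Lasso in sparse, high-dimensional models. We derive both, in corrected form, from one exact identity: apart from the interpolated observations, the centered residual signs are the sum of two vectors, each uniformly distributed on a cube. The identity is proved by a reflection, and it allows Hoeffding's inequality to replace all empirical process theory. Corrections are unavoidable, because both theorems are false as printed. We give counterexamples, one of which shows that our sparsity condition for the rate is sharp up to a constant factor.

*Key words and phrases:* Least absolute deviations, Lasso, rate of convergence, reflection, sign consistency.

## 1. Introduction

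Suppose that we observe
$$y=X\beta_0+\varepsilon, \tag{1.1}$$
where $X$ is a nonrandom $n\times p$ matrix with columns $x_1,\dots,x_p$, and the errors are independent with common distribution function $F$. For a penalty level $\lambda=\lambda_n>0$, the LAD-Lasso estimator $\hat\beta$ minimizes
$$L(\beta)=\|y-X\beta\|_1+\lambda\|\beta\|_1. \tag{1.2}$$
Gao and Huang (2010) treat the minimizer as unique. When there are several, we take the one of least Euclidean norm. Their two main results are a bound on $\|\hat\beta-\beta_0\|_2$ (their Theorem 2) and sign consistency (their Theorem 5), both for growing $p$.

The obstacle in proving such results is that the residual signs are discontinuous functions of an estimator that depends on all the errors. The usual remedy is a bound that is uniform in $\beta$. Gao and Huang combine symmetrization, contraction, and Bousquet's inequality with the least squares results of Meinshausen and Yu (2009). The shortest earlier route to the rate that we know is that of van de Geer (2008), as presented in Bühlmann and van de Geer (2011) and van de Geer and Müller (2012). It also rests on symmetrization and contraction. Belloni and Chernozhukov (2011) use contraction and chaining, and Wang (2013) uses nets of sparse vectors. For exact selection, Fan, Fan, and Barut (2014) need a second uniform bound, this time for the score.

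We avoid uniformity altogether. Put $\psi=2F-1$ and $t=X(\hat\beta-\beta_0)$, and let $F$ be continuous. We show that, at every observation with a nonzero residual,
$$\operatorname{sign}(\varepsilon_i-t_i)+\psi(t_i)=U_i+U_i^*, \tag{1.3}$$
where each of the vectors $U$ and $U^*$ is exactly uniform on $[-1,1]^n$. The optimality conditions can then be handled much as for least squares with bounded noise.

Identity (1.3) starts from a classical fact: a regression quantile does not change when responses move without crossing the fit (Koenker and Bassett (1978)). Conditioning on the interpolated observations is also classical. It underlies the finite-sample densities used by Bassett and Koenker (1978) and Portnoy (2012). We have not seen the reflection, or identity (1.3), elsewhere.

Neither theorem of Gao and Huang can be proved exactly as printed, since both are false. Sections 2 and 3 state corrected versions with the same conclusions. Section 4 shows that the added hypotheses cannot be dropped, and Section 5 discusses what remains uncovered. The proofs are in Section 6 and assume no result of their paper.

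## 2. Estimation Consistency of the LAD-Lasso

Let $A=\{j:\beta_{0j}\ne0\}$ and $s=|A|$, and let $X_B$ denote the columns of $X$ indexed by $B$. The quantities $p$, $X$, $\beta_0$, and $\lambda$ may depend on $n$, while $F$ and all constants do not. The assumptions are as follows.

**(B1)** $F$ has median $0$ and, near $0$, a continuous positive density $f$.

**(B2)** $|x_{ij}|\le b_0$ and $\|x_j\|_2^2=n$ for all $i$ and $j$.

**(B3)** $s\le M_1n^2/\lambda^2$.

**(B4)** For constants $0<c_*\le1\le c^*$, the eigenvalues of $X_B'X_B/n$ lie in $[c_*,c^*]$ whenever $|B|\le d_n:=2(M_1+5c^*/4)n^2/\lambda^2$.

These are the conditions of Gao and Huang, except that they also restrict the eigenvalues for $|B|=\min\{n,p\}$. Write $f_0=f(0)$. Their Theorem 2 asserts that, if in addition $\lambda^4=O(n^3)$, then
$$\|\hat\beta-\beta_0\|_2^2=O\Big(\frac{\lambda^2s}{n^2c_*^2f_0^2}\Big)+O_P\Big(\frac{d_n\log(2p)}{nc_*^2f_0^2}\Big). \tag{2.1}$$
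They have $f_0$ in place of $f_0^2$, which is immaterial for fixed $F$. We say that *the rate vanishes* if both fractions in (2.1) tend to zero. The second does so exactly when $\lambda^2/(n\log(2p))\to\infty$.

Fix $a>0$ such that $f_0/2\le f\le2f_0$ on a neighborhood of $[-a,a]$, and put
$$\Omega_n=\{\|X(\hat\beta-\beta_0)\|_\infty<a\},\qquad \kappa=\frac{af_0c_*}{16b_0}.$$

**Theorem 1.** *Assume* (B1)–(B4).

(i) *For every sequence $\lambda$, (2.1) holds on $\Omega_n$, that is, with its left side multiplied by the indicator of $\Omega_n$.*

(ii) *If $\lambda\ge36\sqrt{c^*n}$ and $\lambda s<\kappa n$, then with probability at least $1-4p\exp\{-\lambda^2/(32n)\}$ the event $\Omega_n$ occurs and*
$$\|\hat\beta-\beta_0\|_2\le\frac{4\lambda\sqrt s}{f_0c_*n}. \tag{2.2}$$
*In particular, (2.1) holds whenever the rate vanishes and $\lambda s<\kappa n$.*

(iii) *Suppose that the rate vanishes, $F$ is continuous, and there is a constant $\kappa_1>0$ such that $\|Xv\|_1\ge\kappa_1n\|v\|_2$ for all $v$ with at most $d_n$ nonzero entries. Then (2.1) holds with no further restriction on $s$.*

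The condition $\lambda^4=O(n^3)$ is never needed. Part (i) locates the gap in the original argument. The quadratic expansion (7.1) of Gao and Huang requires the errors in the fitted values to be uniformly small, and their assumptions do not ensure this.

Parts (ii) and (iii) close the gap in two ways. The condition in (ii) is of the kind used in Theorem 6.1 of van de Geer and Müller (2012), and that in (iii) is of the kind used by Wang (2013). Our contribution to these two parts is the proof.

## 3. Model Selection Consistency of the LAD-Lasso

Let $\sigma=\operatorname{sign}(\beta_{0A})$. For $j\notin A$, regress $x_j$ on the active covariates:
$$\gamma_j=(X_A'X_A)^{-1}X_A'x_j,\qquad w_j=x_j-X_A\gamma_j,\qquad K_n=\max_{j\notin A}\|w_j\|_\infty .$$
The strong irrepresentable condition of Zhao and Yu (2006) requires $|\gamma_j'\sigma|\le1-\delta$ for all $j\notin A$ and a constant $\delta>0$. The other assumptions are as follows.

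**(C1), (C2)** These are (B1) and (B2).

**(C3)** $s=O(n^{c_1})$ and $\min_{j\in A}|\beta_{0j}|\ge M_0n^{(c_2-1)/2}$, where $0\le c_1<1/2$, $c_2>c_1$, and $M_0>0$.

**(C4)** The eigenvalues of $X_A'X_A/n$ lie in $[c_*,c^*]$.

Theorem 5 of Gao and Huang claims sign consistency under these conditions, with a stronger form of (C4), when
$$\log p=O(n^{c_3}),\qquad \lambda\asymp n^{(1+c_4)/2},\qquad 0\le c_3<c_4<\min\{c_2-c_1,\,1-2c_1,\,1/2\}. \tag{3.1}$$
They write $\lambda=O(n^{(1+c_4)/2})$, but their proof uses the exact order. One more condition is needed.

**(C5)** Either (a) $s$ is bounded, or (b) $|f(x)-f_0|\le C_f|x|$ near $0$ and $K_n\lambda s/n\to0$.

**Theorem 2.** *Under* (C1)–(C5), (3.1), *and the strong irrepresentable condition,*
$$P\{\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta_0)\}\to1.$$

The normal, double exponential, and Cauchy laws meet the smoothness requirement in (C5)(b). For the other requirement, note that (3.1) gives $\lambda s/n\to0$ and that $K_n\le b_0(1+\max_j\|\gamma_j\|_1)$. It therefore holds throughout the range (3.1) if the norms $\|\gamma_j\|_1$ are bounded, for instance if the irrepresentable condition holds for every sign vector. Since $\|\gamma_j\|_1\le\sqrt{s/c_*}$, it also holds for every admissible design when $c_4<1-3c_1$.

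The closest earlier result is Theorem 2 of Fan, Fan, and Barut (2014), which has a similar smoothness assumption. Specialized to the present setting, it requires $s^2\log^2n=o(\lambda)$ and a correlation condition that makes the norms $\|\gamma_j\|_1$ bounded.

## 4. Counterexamples

Let $H_2=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $H_{2m}=H_2\otimes H_m$. These matrices have entries $\pm1$ and first column $\mathbf 1$, and they satisfy $H_m'H_m=mI$ and $H_m\mathbf 1=me_1$. The vector $\tau=(1,1,1,-1)'$ satisfies $H_4\tau=2\tau$.

**Example 1 (the rate fails).** Let $n$ be a power of 2, let $X=H_n$, and let the errors be standard normal. Take any $\lambda\le n^{3/4}$ with $\lambda^2/(n\log n)\to\infty$. Let $s$ be the power of 2 in $[4n/\lambda,8n/\lambda)$, and let $\beta_{0j}=s^{-1/2}$ for $j\le s$ and $\beta_{0j}=0$ otherwise. Every hypothesis of Gao and Huang's Theorem 2 holds, and the rate vanishes.

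The vector $X\beta_0=\sqrt s\,\mathbf 1_{n/s}\otimes e_1$ has only $n/s$ nonzero entries. By Hoeffding's inequality,
$$\|X'\operatorname{sign}(y)\|_\infty\le\|X'\operatorname{sign}(\varepsilon)\|_\infty+2n/s\le O_P(\sqrt{n\log n})+\lambda/2,$$
which is less than $\lambda$ with probability tending to one. On that event, every $\beta\ne0$ satisfies
$$L(\beta)\ge\operatorname{sign}(y)'(y-X\beta)+\lambda\|\beta\|_1>L(0).$$
Hence $0$ is the unique minimizer, and $\|\hat\beta-\beta_0\|_2=1$. Thus (2.1) fails, and the condition $\lambda s<\kappa n$ is sharp up to the value of $\kappa$.

The next two examples are verified at the end of Section 6. In both, $n=256^l$, $s=4^l$, $c_1=1/4$, $c_2=1$, and $F$ is continuous. Both satisfy (C1)–(C4), and $\gamma_j'\sigma=0$ for all $j\notin A$.

**Example 2 (selection fails for a density that is only continuous).** Let $X=H_n$, $A=\{s+1,\dots,2s\}$, and $\beta_{0A}=\sigma=\tau^{\otimes l}$. Let $\psi(x)=x+|x|^{5/4}$ near $0$. Here $X'X=nI$ and $K_n=1$. Nevertheless, for every $\lambda$ allowed by (3.1), the probability of recovering the signs tends to zero. This contradicts Gao and Huang's Theorem 5.

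**Example 3 (selection fails for a smooth density when $K_n$ is large).** Let $m=s/4$ and $D=\operatorname{diag}(\tau^{\otimes(l-1)})$. Form $G_1$ and $G_2$ by stacking $n/(2s)$ copies of $H_4\otimes H_m$ and of $H_4\otimes(H_mD)$, respectively. Put
$$\gamma=s^{-1/2}(1,0,0,1)'\otimes\mathbf 1_m,\qquad \sigma=\tau\otimes\mathbf 1_m,\qquad X=\begin{pmatrix}G_1&0\\G_2&2G_2\gamma\end{pmatrix},\qquad\beta_0=\begin{pmatrix}\sigma\\0\end{pmatrix}.$$
Let $\psi(x)=x+x^2$ near $0$. Here $K_n=\sqrt s/2$, so Theorem 2 gives sign consistency for $0<c_4<1/4$. For $1/4<c_4<1/2$, the probability of recovering the signs tends to zero.

## 5. Concluding Remarks

One identity supplies the probability for both estimation and selection. It holds for every design, sample size, and penalty level, and it needs only a continuous error law.

The results have three limits. First, when the rate in (2.1) does not vanish, so that (2.1) gives no consistency, we have only part (i) and the finite-sample bound in part (ii) of Theorem 1. Second, the examples show that the added conditions cannot be deleted, but not that they are necessary for each individual design. Third, when (1.2) has several minimizers, our theorems concern the one of least norm.

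## 6. Proofs

The argument has three steps.

*Step 1.* We prove the reflection identity.

*Step 2.* We insert it into the optimality conditions and obtain Theorem 1.

*Step 3.* We apply Theorem 1 to the true submodel, and use the identity again to exclude the other covariates.

The deterministic devices in Steps 2 and 3 are familiar. The crude bound on the model size is that of Gao and Huang's Lemma 5. Its refinement and the basic inequality follow Bickel, Ritov, and Tsybakov (2009) and Belloni and Chernozhukov (2011). Control of fitted values through the $\ell_1$ error follows van de Geer (2008). Step 3 uses the primal-dual construction of Zhao and Yu (2006) and Wainwright (2009). All of these are written out below.

Scalar functions act on vectors coordinatewise. Write
$$u=\hat\beta-\beta_0,\quad t=Xu,\quad S=\{j:\hat\beta_j\ne0\},\quad k=|S|,\quad I=\{i:\varepsilon_i=t_i\}.$$
The estimator is measurable, being the limit as $\eta\downarrow0$ of the minimizers of $L(\beta)+\eta\|\beta\|_2^2$, which are continuous in $y$. Since $0\in\partial L(\hat\beta)$, there is a vector $z\in[-1,1]^n$ with
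$$z_i=\operatorname{sign}(\varepsilon_i-t_i)\ \ (i\notin I),\qquad \|X'z\|_\infty\le\lambda,\qquad x_j'z=\lambda\operatorname{sign}(\hat\beta_j)\ \ (j\in S). \tag{6.1}$$

**Lemma 1.** *If a change in $y$ alters $L$ only by an additive constant on a neighborhood of $\hat\beta$, then it does not alter $\hat\beta$.*

**Proof.** The point $\hat\beta$ is a local, hence global, minimizer of the new convex criterion. The old and new sets of minimizers agree near $\hat\beta$. Thus $\hat\beta$ minimizes the norm on the new set locally and, since that set is convex, globally. ∎

**Lemma 2 (Reflection).** *Let $F$ be continuous. There are random vectors $U$ and $U^*$, each uniform on $[-1,1]^n$, such that almost surely*
$$z+\psi(t)=\xi+\rho,\qquad \xi=U+U^*, \tag{6.2}$$
*where $\|\rho\|_\infty\le2$, $\rho$ vanishes outside $I$, and $|I|\le k$.*

**Proof.** The vector $U=\psi(\varepsilon)$ is uniform on the cube. For $i\notin I$, the coordinate $U_i$ lies between $\psi(t_i)$ and $z_i=\pm1$. Reflect it in the midpoint of that interval, and leave the other coordinates alone:
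$$U_i^*=z_i+\psi(t_i)-U_i\quad(i\notin I),\qquad U_i^*=U_i=\psi(t_i)\quad(i\in I).$$
Then (6.2) holds with $\rho_i=z_i-\psi(t_i)$ on $I$ and $\rho_i=0$ elsewhere.

To find the law of $U^*$, fix $\theta\in\{-1,0,1\}^n$, let $J=\{i:\theta_i=0\}$, and fix the values of $\varepsilon_J$. Suppose that some value of the remaining errors produces a fit $t$ with $\operatorname{sign}(\varepsilon-t)=\theta$. By Lemma 1, every point of the orthant
$$\{\varepsilon_{J^c}:\ \theta_i(\varepsilon_i-t_i)>0\text{ for all }i\notin J\}$$
produces the same $t$, and so the same $\theta$. Any two orthants with orientation $\theta$ intersect, so no other fit can occur with these $\theta$ and $\varepsilon_J$. For fixed $\varepsilon_J$, the event that the residual signs equal $\theta$ is therefore either empty or exactly one orthant, on which $t$ is constant.

By independence, given this event and $\varepsilon_J$, the variables $U_i$, $i\notin J$, are independent and uniform between $\psi(t_i)$ and $\theta_i$. The reflection preserves this conditional law. Integrating over $\varepsilon_J$ and summing over $\theta$ shows that $U^*$ has the law of $U$.

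Finally, $y_I$ lies in the column space of the submatrix $X_{I,S}$. For each of the finitely many fixed pairs $(I,S)$ with $|I|>|S|$, this is a proper subspace and has probability zero. Hence $|I|\le k$ almost surely. ∎

The inequality of Hoeffding (1963) states that $P(|v'V|>x)\le2\exp\{-x^2/(2\|v\|_2^2)\}$ for fixed $v$, when $V$ has independent centered coordinates in $[-1,1]$. Apply it to $U$ and $U^*$ separately. For at most $p$ fixed vectors $v_j$ with $\|v_j\|_2^2\le n$, we obtain
$$P\big(\max_j|v_j'\xi|>x\big)\le4p\exp\{-x^2/(8n)\}. \tag{6.3}$$

**Changing the tails.** Call $F$ *regular* if it has a density that lies in $[f_0/2,2f_0]$ on an interval containing $[-a,a]$ and vanishes elsewhere. Any $F$ satisfying (B1) agrees on $[-a,a]$ with a regular law, obtained by continuing it with slope $f_0$ until it reaches $0$ and $1$.

Generate errors from both laws by applying their quantile functions to the same uniform variables. Corresponding errors are then equal, or both at least $a$, or both at most $-a$. The two criteria therefore differ by a constant on the open set $\{\beta:\|X(\beta-\beta_0)\|_\infty<a\}$. By Lemma 1, $\Omega_n$ is the same event for both samples, and the estimators agree on it. For conclusions established on $\Omega_n$, we may thus assume that $F$ is regular.

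**Proof of Theorem 1.** We take $F$ regular in (i) and (ii), so Lemma 2 applies in all three parts.

Put $m=c^*n^2/\lambda^2$. If $B\subset S$ and $|B|\le d_n$, then $\lambda^2|B|=\|X_B'z\|_2^2\le c^*n^2$, so $|B|\le m$. If $k>m$, then $\lambda\le n$ by (6.1), so $m\ge1$, and a subset of size $\lfloor m\rfloor+1\le2m\le d_n$ gives a contradiction. Hence $k\le m$ and $k+s\le d_n$, and (B4) applies to $S$ and to $S\cup A$.

By (6.1),
$$t'z\ge\lambda\|\hat\beta\|_1-\lambda\|\beta_0\|_1\ge\lambda\|u\|_1-2\lambda\sqrt s\,\|u\|_2 .$$
Put $W=\|X'\xi\|_\infty$. Taking the inner product of (6.2) with $t$ gives
$$t'\psi(t)+\lambda\|u\|_1\le2\lambda\sqrt s\,\|u\|_2+W\|u\|_1+t'\rho. \tag{6.4}$$
Since $x\psi(x)\ge f_0|x|\min\{|x|,a\}$, we also have
$$t'\psi(t)\ge f_0c_*n\|u\|_2^2/\mu,\qquad\text{where }\mu=\max\{1,\|t\|_\infty/a\}. \tag{6.5}$$

(i) We have $\|u\|_1\le\sqrt{d_n}\|u\|_2$ and $t'\rho\le2\sqrt{c^*nd_n}\|u\|_2$, while $W=O_P(\sqrt{n\log(2p)})$ by (6.3). Hence (6.4) gives
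$$t'\psi(t)\le nR_n\|u\|_2,\qquad R_n=\frac{2\lambda\sqrt s}{n}+O_P\Big(\sqrt{\frac{d_n\log(2p)}{n}}\Big). \tag{6.6}$$
On $\Omega_n$ we have $\mu=1$, so $\|u\|_2\le R_n/(f_0c_*)$. This is (2.1).

(ii) By (6.3), $W\le\lambda/2$ with the stated probability. On that event, (6.1) and (6.2) give
$$\lambda\sqrt k=\|X_S'z\|_2\le\tfrac12\lambda\sqrt k+\sqrt{c^*n}\,\big(2\sqrt k+\|\psi(t)\|_2\big).$$
As $\lambda\ge36\sqrt{c^*n}$, it follows that $16\sqrt k\le\|\psi(t)\|_2$.

For $i\in I$, the point $t_i=\varepsilon_i$ lies in the support of the regular law $F$, so $f_0|t_i|\le|\psi(t_i)|$. Also $|\psi(x)|\le4f_0|x|$ for all $x$. Therefore
$$t'\rho\le\frac{2\sqrt k\,\|\psi(t)\|_2}{f_0}\le\frac{\|\psi(t)\|_2^2}{8f_0}\le\frac12t'\psi(t),$$
and (6.4) becomes
$$t'\psi(t)+\lambda\|u\|_1\le4\lambda\sqrt s\,\|u\|_2 .$$
Together with (6.5) and $\lambda s<\kappa n$, this yields
$$\|u\|_2\le\frac{4\mu\lambda\sqrt s}{f_0c_*n},\qquad \|t\|_\infty\le b_0\|u\|_1\le4b_0\sqrt s\,\|u\|_2<a\mu .$$
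The last inequality forces $\mu=1$. Thus $\Omega_n$ occurs and (2.2) holds.

(iii) The function $\phi(x)=x^2/(1+x/a)$ is increasing and convex on $[0,\infty)$, and $x\psi(x)\ge f_0\phi(|x|)$. Jensen's inequality gives $t'\psi(t)\ge nf_0\phi(\kappa_1\|u\|_2)$. Combining this with (6.6), which did not use regularity, we get
$$f_0\kappa_1^2\|u\|_2\le R_n(1+\kappa_1\|u\|_2/a).$$
Since $R_n=o_P(1)$, we have $\|u\|_2\le2R_n/(f_0\kappa_1^2)$ with probability tending to one. ∎

**Proof of Theorem 2.** Take $F$ regular. Conditions (C3) and (3.1) imply
$$\frac{\lambda^2}{n\log(2p)}\to\infty,\qquad\frac{\lambda s}{n}\to0,\qquad\frac{\lambda\sqrt s}{n}=o\big(\min_{j\in A}|\beta_{0j}|\big).$$
Let $\tilde\beta$ be the LAD-Lasso estimator based on $X_A$ alone, extended by zeros, with $\tilde\beta=0$ if $A$ is empty. In this proof, $u,t,z,\xi,\rho$ refer to this fit.

The submodel satisfies (B1)–(B4), so (2.2) holds for it with probability tending to one. On that event, for large $n$, $\tilde\beta$ has the correct signs, and
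$$X_A'z=\lambda\sigma,\qquad\|t\|_2^2=O(\lambda^2s/n),\qquad\|t\|_\infty\le b_0\sqrt s\,\|u\|_2=o(1). \tag{6.7}$$

Put $g(x)=\psi(x)-2f_0x$. For $j\notin A$ we have $w_j't=0$, so (6.2) gives
$$x_j'z=\lambda\gamma_j'\sigma+w_j'\xi+w_j'(\rho-g(t)). \tag{6.8}$$
The first term is at most $(1-\delta)\lambda$ in absolute value. Since $\|w_j\|_2^2\le n$, (6.3) shows that the second is $o_P(\lambda)$, uniformly in $j$. Under (C5)(a), $g(x)=o(|x|)$ as $x\to0$, so the absolute value of the third is at most
$$\sqrt n\,\big(2\sqrt s+o(\|t\|_2)\big)=o(\lambda).$$
Under (C5)(b), $|g(x)|\le C_fx^2$ near $0$, so it is at most
$$K_n\big(2s+C_f\|t\|_2^2\big)=O(K_n\lambda^2s/n)=o(\lambda).$$

Thus $\max_{j\notin A}|x_j'z|<\lambda$ with probability tending to one. In that case every $\beta$ satisfies
$$L(\beta)\ge z'(y-X\beta)+\lambda\|\beta\|_1\ge z'y+\sum_{j\notin A}(\lambda-|x_j'z|)\,|\beta_j|,$$
while $L(\tilde\beta)=z'y$. Every minimizer of $L$ therefore vanishes outside $A$, and $\hat\beta=\tilde\beta$. By (6.7), $\Omega_n$ occurs, so the conclusion carries over to the original error law. ∎

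**Verification of Examples 2 and 3.** In both examples $X_A'X_A=nI$. In Example 3, the last column $x$ has entries $0,\pm2$ and satisfies $\|x\|_2^2=n$ and $X_A'x=n\gamma$, where $\|\gamma\|_2^2=1/2$ and $\gamma'\sigma=0$. The eigenvalues of $X'X/n$ are then $1$ and $1\pm2^{-1/2}$.

Hence Theorem 1(ii) applies to the full design in both examples. We work on the event that (2.2) holds and $\hat\beta$ has the correct signs, where $k=s$ and (6.7) and (6.8) are valid for $\hat\beta$. It suffices to contradict $\|X'z\|_\infty\le\lambda$ there, outside a set of vanishing probability.

In Example 2, the vector $q=X_A\sigma/\sqrt s$ has entries $\pm1$, because $H_s\sigma=\sqrt s\,\sigma$. By (6.2),
$$\lambda\sqrt s=q'z\le O_P(\sqrt n)+2s+2\|t\|_1,$$
so $\|t\|_1\ge\lambda\sqrt s/3$ outside a set of vanishing probability. Jensen's inequality and $\lambda\ge\sqrt n$ then give
$$\sum_i|t_i|^{5/4}\ge n^{-1/4}\|t\|_1^{5/4}\ge3^{-5/4}n^{1/32}\lambda .$$
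For the inactive column $x_1=\mathbf 1$, (6.8) reads $x_1'z=O_P(\sqrt n)-\sum_i|t_i|^{5/4}$. This contradicts $|x_1'z|\le\lambda$.

In Example 3, let $\Pi=X_AX_A'/n$ and $t^0=-\lambda X_A\sigma/n$, so that $\|t^0\|_2^2=\lambda^2s/n$. Applying the projection $\Pi$ to (6.2) gives $t-t^0=\Pi(\xi+\rho-g(t))$. Since $E\|\Pi U\|_2^2=E\|\Pi U^*\|_2^2=s/3$,
$$\|t-t^0\|_2\le O_P(\sqrt s)+\|t\|_\infty\|t\|_2=o_P(\|t^0\|_2).$$

Now consider $w=x-X_A\gamma$. In the upper block it equals $-\sqrt s/2$ on $n/s$ rows, where $|t_i^0|=\lambda s/(2n)$, and it vanishes elsewhere. In the lower block, $|w_i|\le1$. Hence
$$-\sum_iw_i(t_i^0)^2=\frac{\lambda^2s^{3/2}}{8n}+O\Big(\frac{\lambda^2s}{n}\Big).$$
Replacing $t^0$ by $t$ changes this sum by at most $\|w\|_\infty\|t-t^0\|_2\|t+t^0\|_2=o_P(\lambda^2s^{3/2}/n)$. Also $|w'(\xi+\rho)|\le O_P(\sqrt n)+s^{3/2}=o_P(\lambda)$. So (6.8) gives
$$\frac{x'z}{\lambda}=(1+o_P(1))\frac{\lambda s^{3/2}}{8n}+o_P(1),$$
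which diverges when $c_4>1/4$. ∎
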